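\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\weak}{\stackrel{\mathcal D}{\rightarrow}}

\title[Time dependent fluctuations: a short proof]{A short proof of process
convergence for traces of reverse circulant and symmetric circulant matrices
with Brownian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $RC_n(t)$ and $SC_n(t)$ be the $n\times n$ reverse circulant and symmetric
circulant matrices built from independent standard Brownian motions. We give a
short proof of the theorem of Bose, Maurya and Saha that the centred and scaled
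traces of even powers of $RC_n(t)$, and of all powers of $SC_n(t)$, converge to
Gaussian processes. Up to a remainder with bounded second moment, each trace is
a sum of i.i.d.\ processes, so the classical central limit theorem applies. We
also compute the limiting covariances, and correct the formulas in the arXiv
version of their paper.
\end{abstract}

\maketitle

\section{Introduction and main results}

For an $n\times n$ random matrix $M_n$ with eigenvalues
$\lambda_1,\ldots,\lambda_n$ and a test function $\phi$, the sum
\[
\Tr\phi(M_n)=\sum_{k=1}^n\phi(\lambda_k)
\]
is called a linear eigenvalue statistic. Central limit theorems for such sums go
back to Arharov \cite{Arh}. See \cite{BS,LP} for sample covariance and Wigner
matrices, \cite{Cha,LSW} for Toeplitz matrices, and \cite{AS,MSs,MSr} for
matrices of circulant type.

When the entries are Brownian motions, the statistic is a process in time, and
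one can ask for a functional limit. Li and Sun \cite{LS} found the finite
dimensional limits for band Toeplitz matrices. Bose, Maurya and Saha \cite{BMS}
proved process convergence for the reverse circulant and symmetric circulant
matrices. Recently Kumar, Maurya and Saha \cite{KMS} treated a large class of
patterned matrices that contains these two. Both \cite{BMS} and \cite{KMS}
expand the traces in the entries, compute joint moments of every order, and rely
on counting estimates for clusters of index vectors.

Throughout, $b_0,b_1,\ldots$ are independent standard Brownian motions, and rows
and columns are numbered $0,\ldots,n-1$.

\vskip5pt
\noindent\textbf{Reverse circulant matrix:}
$RC_n(t)=n^{-1/2}\big(b_{(j+l)\bmod n}(t)\big)_{j,l}$.

\vskip5pt
\noindent\textbf{Symmetric circulant matrix:}
$SC_n(t)=n^{-1/2}\big(b_{\min\{|j-l|,\,n-|j-l|\}}(t)\big)_{j,l}$.

\vskip5pt
For integers $p\ge1$ put, as in \cite{BMS},
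\begin{align*}
w_p(t)&=n^{-1/2}\big\{\Tr (RC_n(t))^{2p}-\E\Tr (RC_n(t))^{2p}\big\},\\
\eta_p(t)&=n^{-1/2}\big\{\Tr (SC_n(t))^{p}-\E\Tr (SC_n(t))^{p}\big\}.
\end{align*}
The symbol $\weak$ denotes weak convergence in $C([0,\infty),\R^d)$, with the
topology of uniform convergence on compact sets. We begin with $RC_n(t)$.

\begin{theorem}\label{thm:rccov}
For $p,q\ge1$ and $0\le t_1\le t_2$,
\begin{equation}\label{eq:rccov}
\lim_{n\to\infty}\Cov\big(w_p(t_1),w_q(t_2)\big)
=2\sum_{r=1}^q\binom qr^2(q-r)!\,\big\{(p+r)!-p!\,r!\big\}\,
t_1^{p+r}(t_2-t_1)^{q-r}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:rcproc}
For any $p_1,\ldots,p_d\ge1$, as $n\to\infty$,
\[
(w_{p_1},\ldots,w_{p_d})\weak(N_{p_1},\ldots,N_{p_d}),
\]
where the limit is a continuous centred Gaussian process and
$\Cov(N_p(t_1),N_q(t_2))$ is the right side of \eqref{eq:rccov}.
\end{theorem}

Next we turn to $SC_n(t)$. Let $\mu_k$ be the $k$-th moment of the standard
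normal law. Thus $\mu_0=1$, $\mu_{2k}=(2k-1)!!$ and $\mu_{2k+1}=0$.

\begin{theorem}\label{thm:sccov}
For $p,q\ge1$ and $0\le t_1\le t_2$,
\begin{equation}\label{eq:sccov}
\begin{split}
\lim_{n\to\infty}\Cov\big(\eta_p(t_1),\eta_q(t_2)\big)
&=2\sum_{r=1}^q\binom qr\mu_{q-r}\,(\mu_{p+r}-\mu_p\mu_r)\,
t_1^{\frac{p+r}2}(t_2-t_1)^{\frac{q-r}2}\\
&\qquad-pq\,\mu_{p-1}\mu_{q-1}\,t_1^{\frac{p+1}2}t_2^{\frac{q-1}2}.
\end{split}
\end{equation}
In particular, the limit is zero when $p+q$ is odd.
\end{theorem}

\begin{theorem}\label{thm:scproc}
For any $p_1,\ldots,p_d\ge1$, as $n\to\infty$,
\[
(\eta_{p_1},\ldots,\eta_{p_d})\weak(N'_{p_1},\ldots,N'_{p_d}),
\]
where the limit is a continuous centred Gaussian process and
$\Cov(N'_p(t_1),N'_q(t_2))$ is the right side of \eqref{eq:sccov}.
\end{theorem}

Evaluating the $i$-th coordinate at time $t_i$ in Theorems \ref{thm:rcproc} and
\ref{thm:scproc} gives the joint convergence in \cite[Theorems 2 and 6]{BMS}.
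Taking $d=1$ gives the process convergence in \cite[Theorems 3 and 7]{BMS}. In
both cases the covariances must be corrected, as we now explain.

\begin{remark}\label{rem:correction}
The formulas in \cite[Theorems 1 and 5]{BMS} are false as printed in the arXiv
version of October 2020, and Theorems \ref{thm:rccov} and \ref{thm:sccov}
replace them. Our numbering refers to that version; we have not checked the
formulas in the journal version.

Since $\Tr(RC_n(t))^2=\sum_{j<n}b_j(t)^2$, we have
$\Cov(w_1(t_1),w_1(t_2))=2t_1^2$ for every $n$. Formula (4) of \cite{BMS} gives
$c_1(g(1)-1)t_1^2=0$, because $g(1)=1$ there.

Similarly, $\Tr(SC_n(t))^2=\sum_{j<n}b_{\min\{j,n-j\}}(t)^2$, so that
$\Cov(\eta_2(t_1),\eta_2(t_2))\to4t_1^2$. Formula (6) of \cite{BMS} gives
$2a_1t_1^2$, where $a_1$ contains the factor
$\binom{q}{q-2r}=\binom{2}{-2}$. Reading $q-r$ for $q-2r$ in $a_1$ gives
$2t_1^2$, which is still not the limit.

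The values $2t_1^2$ for $w_1$ and $4t_1^2$ for $\eta_2$ agree with
\eqref{eq:rccov} and \eqref{eq:sccov}.
\end{remark}

Our proof uses the eigenvalues and involves no counting. For $RC_n(t)$, the
discrete Fourier transform turns the trace into a sum of i.i.d.\ processes and
at most two further terms. For $SC_n(t)$, the eigenvalues are, apart from at
most two, independent Brownian motions, each repeated twice and shifted by an
amount of order $n^{-1/2}$. These shifts do affect the limit. The main
observation is that their sum is an exact multiple of the sum of the unshifted
eigenvalues, so their effect can be absorbed into the i.i.d.\ summands. All four
theorems then follow from one lemma, for odd and even $n$ at once.

The ingredients are known. The eigenvalue formulas are classical; see
\cite{BM,BSbook}. They are used in \cite[Remark 17]{BMS} for odd powers of
$RC_n(t)$, and by Bose and Vishwakarma \cite{BV} to follow a randomly chosen
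eigenvalue in time. The closest earlier work in method is that of Meckes
\cite{Me1,Me2}, who used the independence of Gaussian Fourier coefficients to
study limiting spectra and extreme eigenvalues. The symmetrization in Section
\ref{sec:sc} is the real analogue of the one in \cite[Proposition 3.3]{Me2}.
Lemma \ref{lem:iid} is a standard type of central limit theorem for processes
(compare \cite{Gine,Hahn}), and we prove the form that we need.

Section \ref{sec:rc} contains two lemmas and the proof of Theorems
\ref{thm:rccov} and \ref{thm:rcproc}. Section \ref{sec:sc} contains the proof of
Theorems \ref{thm:sccov} and \ref{thm:scproc}.

\section{Proof of Theorems \ref{thm:rccov} and \ref{thm:rcproc}}\label{sec:rc}

Every estimate below is asserted for each fixed $T>0$. Constants may depend on
$T$, on the test functions and on the order of a moment, but not on $n$, $m$,
$k$ or the times in $[0,T]$. For a continuous process $R$ write
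\[
\|R\|_a=\Big(\E\sup_{t\le T}|R(t)|^a\Big)^{1/a},\qquad a\ge1.
\]
These norms are finite for Brownian motion, by the reflection principle.

Call a continuous $\R^d$-valued process $Y$ \emph{regular} if $Y(0)$ is
non-random and
\begin{equation}\label{eq:regular}
\E|Y(t)-Y(s)|^4\le C|t-s|^2,\qquad s,t\in[0,T].
\end{equation}
In that case $|\E Y(t)-\E Y(s)|\le C|t-s|^{1/2}$ by Jensen's inequality, and so
$Y-\E Y$ is regular too. If $W$ is a Brownian motion in a Euclidean space and
\begin{equation}\label{eq:lip}
|F(x)-F(y)|\le C|x-y|\,(1+|x|+|y|)^K
\end{equation}
for some $K$, then $F(W)$ is regular. This follows from the Cauchy--Schwarz
inequality and $\E|W(t)-W(s)|^8=C|t-s|^4$. Every polynomial $F$ satisfies
\eqref{eq:lip}.

We shall use Kolmogorov's criterion in the following form.

\begin{result}\label{res:kol}
(See \cite[Theorems I.4.2 and I.4.3]{IW}.) Let $S_1,S_2,\ldots$ be continuous
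$\R^d$-valued processes that start at $0$ and satisfy \eqref{eq:regular} for
each $T$, with a constant common to all of them. Then the sequence is tight. If
its finite dimensional distributions converge, it therefore converges weakly to
a continuous process.
\end{result}

\begin{lemma}\label{lem:iid}
Let $Y$ be regular, and let $Y_1,\ldots,Y_m$ be independent copies of $Y$.
\begin{enumerate}
\item[(i)] $\big\|\sum_{k=1}^m(Y_k-\E Y)\big\|_4\le C\sqrt m$.
\item[(ii)] Suppose that $m/n\to1/2$ and
\[
L_n=2\sum_{k=1}^mY_k+R_n,\qquad\|R_n\|_2=O(1),
\]
where $R_n$ is continuous and the copies $Y_k$ may depend on $n$. Then
$n^{-1/2}(L_n-\E L_n)\weak N$, a continuous centred Gaussian process whose
covariance function is twice that of $Y$. The covariance function of
$n^{-1/2}L_n$ converges to that of $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S_m=m^{-1/2}\sum_{k\le m}(Y_k-\E Y)$. For i.i.d.\ centred real variables
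$D_k$,
\[
\E\Big(m^{-1/2}\sum_{k\le m}D_k\Big)^4
=\frac1m\E D_1^4+3\,\frac{m-1}m\,(\E D_1^2)^2\le3\E D_1^4 .
\]
Applying this to each coordinate of an increment, we see that $S_m$ satisfies
\eqref{eq:regular} uniformly in $m$.

(i) Divide $[0,T]$ into $2^j$ equal intervals, and let $\Delta_j$ be the largest
modulus of the increments of $S_m$ over them. Then
$\E\Delta_j^4\le2^j\cdot C4^{-j}$. Binary expansion of $t/T$ and continuity give
$\sup_{t\le T}|S_m(t)|\le\sum_{j\ge0}\Delta_j$. Hence
$\|S_m\|_4\le C\sum_j2^{-j/4}$, which is (i).

(ii) By the multivariate central limit theorem and Result \ref{res:kol}, $S_m$
converges weakly to a continuous centred Gaussian process with the covariance
function of $Y$. This is also the covariance function of every $S_m$. Now
\[
n^{-1/2}(L_n-\E L_n)=2\sqrt{m/n}\;S_m+n^{-1/2}(R_n-\E R_n).
\]
Here $2\sqrt{m/n}\to\sqrt2$, and the last term tends to $0$ in $\|\cdot\|_2$.
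The two assertions follow from Slutsky's theorem and the Cauchy--Schwarz
inequality.
\end{proof}

From now on $n\ge3$, $m=\lfloor(n-1)/2\rfloor$ and $\omega=e^{2\pi i/n}$.
Indices are read modulo $n$, and \emph{any term with index $n/2$ is omitted when
$n$ is odd}. Define
\[
f_k=(\omega^{jk})_{j=0}^{n-1},\qquad
Z_k(t)=\frac1{\sqrt n}\sum_{j=0}^{n-1}b_j(t)\,\omega^{jk}.
\]
The vectors $f_0,\ldots,f_{n-1}$ form an orthogonal basis of $\mathbb C^n$, and
$Z_{-k}=\overline{Z_k}$. Let $B,\tilde B$ be independent standard Brownian
motions, and put $Z=(B+i\tilde B)/\sqrt2$.

\begin{lemma}\label{lem:fourier}
The processes $Z_1,\ldots,Z_m$ are independent copies of $Z$. The processes
$Z_0$ and $Z_{n/2}$ are standard real Brownian motions.
\end{lemma}

\begin{proof}
The vectors $\sqrt{2/n}\operatorname{Re}f_k$ and
$\sqrt{2/n}\operatorname{Im}f_k$ for $1\le k\le m$, together with
$f_0/\sqrt n$ and $f_{n/2}/\sqrt n$, form an orthonormal basis of $\R^n$. In any
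orthonormal basis, the coordinates of $(b_0,\ldots,b_{n-1})$ are independent
standard Brownian motions. In this basis they are
$\sqrt2\operatorname{Re}Z_k$, $\sqrt2\operatorname{Im}Z_k$, $Z_0$ and $Z_{n/2}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rccov} and \ref{thm:rcproc}]
The $j$-th entry of $RC_nf_k$ is
$n^{-1/2}\sum_lb_{j+l}\,\omega^{lk}=Z_k\,\omega^{-jk}$. Thus
$RC_nf_k=Z_kf_{-k}$, and so $RC_n^2f_k=|Z_k|^2f_k$. Therefore
\begin{equation}\label{eq:rctrace}
\Tr RC_n^{2p}=\sum_{k=0}^{n-1}|Z_k|^{2p}
=2\sum_{k=1}^m|Z_k|^{2p}+Z_0^{2p}+Z_{n/2}^{2p}.
\end{equation}
By Lemma \ref{lem:fourier}, we may apply Lemma \ref{lem:iid}(ii) to the regular
process $Y=(|Z|^{2p_1},\ldots,|Z|^{2p_d})$. This proves both theorems, with the
limiting covariance
\[
2\Cov\big(|Z(t_1)|^{2p},|Z(t_2)|^{2q}\big).
\]

It remains to evaluate this. Write $U=Z(t_1)$ and $V=Z(t_2)-Z(t_1)$. These are
independent and rotation invariant, with $\E|U|^{2r}=r!\,t_1^r$ and
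$\E|V|^{2r}=r!\,(t_2-t_1)^r$. Expanding $(U+V)^q(\overline U+\overline V)^q$
gives
\[
\E\big[\,|Z(t_2)|^{2q}\bigm|U\big]
=\sum_{r=0}^q\binom qr^2(q-r)!\,(t_2-t_1)^{q-r}\,|U|^{2r}.
\]
Since $\Cov(|U|^{2p},|U|^{2r})=\{(p+r)!-p!\,r!\}\,t_1^{p+r}$, we obtain
\eqref{eq:rccov}.
\end{proof}

\section{Proof of Theorems \ref{thm:sccov} and \ref{thm:scproc}}\label{sec:sc}

For a polynomial $\phi$ define
\[
\alpha_\phi(t)=\E\phi'(B(t)),\qquad
Y_\phi(t)=\phi(B(t))-\theta\,\alpha_\phi(t)B(t),\qquad
\theta=1-\frac1{\sqrt2}.
\]
The function $\alpha_\phi$ is the mean of a regular process, so it is bounded
and H\"older continuous of order $1/2$ on $[0,T]$. It follows that
$\alpha_\phi B$, and hence $Y_\phi$, is regular.

\begin{proof}[Proof of Theorems \ref{thm:sccov} and \ref{thm:scproc}]
\textbf{Step 1. The eigenvalues.}
Put $\beta_j=b_j$ for $j\in\{0,n/2\}$, and $\beta_j=(b_j+b_{-j})/\sqrt2$ for the
other $j$. Then $\beta_{-j}=\beta_j$, and
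$\beta_0,\ldots,\beta_{\lfloor n/2\rfloor}$ are independent standard Brownian
motions. The theorems concern only the law of the process $SC_n$ for each $n$,
so we may take $SC_n=n^{-1/2}(\beta_{l-j})_{j,l}$. This matrix has eigenvectors
$f_k$ and eigenvalues $\lambda_k=n^{-1/2}\sum_j\beta_j\omega^{jk}$. Compare
these with
\[
X_k:=\sqrt2\operatorname{Re}Z_k
=\frac1{\sqrt n}\sum_{j=0}^{n-1}\frac{b_j+b_{-j}}{\sqrt2}\,\omega^{jk}.
\]
The two sums differ only at $j=0$ and $j=n/2$. Hence
\begin{equation}\label{eq:shift}
\lambda_k=X_k-\xi_k,\qquad
\xi_k=\frac{\sqrt2-1}{\sqrt n}\big(b_0+(-1)^kb_{n/2}\big).
\end{equation}
By Lemma \ref{lem:fourier}, $X_1,\ldots,X_m$ are independent standard Brownian
motions. Also $X_{n-k}=X_k$ and $\xi_{n-k}=\xi_k$, and for every $a\ge1$,
\begin{equation}\label{eq:sizes}
\|X_k\|_a=O(1),\qquad\|\xi_k\|_a=O(n^{-1/2}),\qquad0\le k<n.
\end{equation}
Finally, summing the roots of unity over $k$ gives
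\begin{equation}\label{eq:key}
\sum_{k=0}^{n-1}\xi_k=(\sqrt2-1)\sqrt n\,b_0=\theta\sum_{k=0}^{n-1}X_k .
\end{equation}

\vskip5pt
\noindent\textbf{Step 2. Reduction to an i.i.d.\ sum.}
By Taylor's theorem, $\phi(\lambda_k)=\phi(X_k)-\xi_k\phi'(X_k)+\rho_k$, where
\begin{equation}\label{eq:taylor}
|\rho_k|\le C\xi_k^2\,(1+|X_k|+|\xi_k|)^K
\end{equation}
for some $K$. Summing over $k$ and using \eqref{eq:key}, we get
\begin{equation}\label{eq:three}
\Tr\phi(SC_n)
=\sum_{k=0}^{n-1}\big\{\phi(X_k)-\theta\alpha_\phi X_k\big\}
-\sum_{k=0}^{n-1}\xi_k\big\{\phi'(X_k)-\alpha_\phi\big\}
+\sum_{k=0}^{n-1}\rho_k .
\end{equation}
By \eqref{eq:sizes} and H\"older's inequality, $\|\rho_k\|_2=O(1/n)$, so the
third sum is $O(1)$ in $\|\cdot\|_2$. The same is true of the terms $k=0$ and
$k=n/2$ in the first two sums. What remains of each of these two sums is twice
the sum over $1\le k\le m$.

Since $\xi_k$ depends only on the parity of $k$,
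\[
\sum_{k=1}^m\xi_k\big\{\phi'(X_k)-\alpha_\phi\big\}
=\xi_0\sum_{\substack{1\le k\le m\\k\text{ even}}}
\big\{\phi'(X_k)-\alpha_\phi\big\}
+\xi_1\sum_{\substack{1\le k\le m\\k\text{ odd}}}
\big\{\phi'(X_k)-\alpha_\phi\big\}.
\]
Each sum on the right is $O(\sqrt n)$ in $\|\cdot\|_4$, by Lemma
\ref{lem:iid}(i) applied to $\phi'(B)$. As $\|\xi_0\|_4$ and $\|\xi_1\|_4$ are
$O(n^{-1/2})$, the right side is $O(1)$ in $\|\cdot\|_2$ by the Cauchy--Schwarz
inequality. We have shown that
\begin{equation}\label{eq:sctrace}
\Tr\phi(SC_n)=2\sum_{k=1}^m\big\{\phi(X_k)-\theta\alpha_\phi X_k\big\}+R_n,
\qquad\|R_n\|_2=O(1).
\end{equation}
Now take $\phi_i(x)=x^{p_i}$ and apply Lemma \ref{lem:iid}(ii) to
$Y=(Y_{\phi_1},\ldots,Y_{\phi_d})$. This proves both theorems, with the limiting
covariance $2\Cov(Y_\phi(t_1),Y_\psi(t_2))$, where $\phi(x)=x^p$ and
$\psi(x)=x^q$.

\vskip5pt
\noindent\textbf{Step 3. The covariance.}
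For $t_1\le t_2$, Gaussian integration by parts gives
\[
\Cov\big(\phi(B(t_1)),B(t_2)\big)=t_1\alpha_\phi(t_1),\qquad
\Cov\big(B(t_1),\psi(B(t_2))\big)=t_1\alpha_\psi(t_2).
\]
Since $2\theta-\theta^2=1/2$, it follows that
\begin{equation}\label{eq:scgeneral}
2\Cov\big(Y_\phi(t_1),Y_\psi(t_2)\big)
=2\Cov\big(\phi(B(t_1)),\psi(B(t_2))\big)
-t_1\alpha_\phi(t_1)\alpha_\psi(t_2).
\end{equation}
For the monomials, $\alpha_\phi(t)=p\mu_{p-1}t^{(p-1)/2}$ and
$\alpha_\psi(t)=q\mu_{q-1}t^{(q-1)/2}$. Moreover,
\[
\E\big[B(t_2)^q\bigm|B(t_1)\big]
=\sum_{r=0}^q\binom qr\mu_{q-r}\,(t_2-t_1)^{\frac{q-r}2}B(t_1)^r,
\]
and $\Cov(B(t_1)^p,B(t_1)^r)=(\mu_{p+r}-\mu_p\mu_r)\,t_1^{(p+r)/2}$.
Substituting these in \eqref{eq:scgeneral} gives \eqref{eq:sccov}. If $p+q$ is
odd, every term there contains a moment of odd order and vanishes.
\end{proof}

\begin{remark}
The convergence statements hold for all $C^2$ test functions whose second
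derivative grows at most polynomially, provided that in the case of $RC_n(t)$
the functions are even. Indeed, for such a function $\phi$, both $\phi$ and
$\phi'$ satisfy \eqref{eq:lip}, and \eqref{eq:taylor} holds. So the argument
above applies to $SC_n(t)$ unchanged, and the limiting covariance is
\eqref{eq:scgeneral}. If $\phi$ is also even, then
$\Tr\phi(RC_n)=\sum_k\phi(|Z_k|)$ takes the place of \eqref{eq:rctrace}, and
$z\mapsto\phi(|z|)$ satisfies \eqref{eq:lip}. The limiting covariance is then
$2\Cov(\phi(|Z(t_1)|),\psi(|Z(t_2)|))$.
\end{remark}

\begin{remark}
Lemma \ref{lem:fourier} needs Gaussian entries. Our argument therefore does not
give the extension to other processes with independent increments that is
indicated in a remark of \cite{BMS}. Nor does it apply to the Toeplitz, Hankel
and banded matrices covered by \cite{KMS}.
\end{remark}

\end{document}
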